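# Monotone Circuits Are Not Closed Under Square Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squaring a polynomial can remove all of its monotone complexity. We give explicit polynomials $f$ in $n$ variables, with positive coefficients and bounded individual degree, such that $f^2$ has a monotone depth-three formula of size $O(n)$, while every monotone circuit for $f$ has size $2^{\Omega(n)}$. Hence Kaltofen's factor theorem has no monotone analogue, and monotone VP is strictly smaller than its radical. The lower bound persists when the normalized coefficients need only be approximated to total-variation error $1-e^{-\varepsilon n}$, for a fixed $\varepsilon>0$. For every $K\ge2$, the drop from exponential to linear size can be placed exactly at the $K$th power. A second construction gives a multilinear polynomial of monotone complexity $2^{\Omega(n)}$ whose square is a sum of polynomially many products of nonnegative linear forms. The main tool extends Le's balanced product-affinity criterion from products on disjoint coordinates to convolutions.

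## 1 Introduction

The polynomial $P(x)=3+3x-x^2+3x^3+3x^4$ has a negative coefficient, but its square has none. Put a variable on each of the $n$ edges of a cubic bipartite expander and form

$$f=\prod_{v}\Bigl(1+\prod_{e\ni v}P(x_e)\Bigr).\tag{1}$$

Each factor has negative coefficients, and there are two ways to repair it. A second copy of the same factor repairs it locally, so $f^2$ has a monotone formula of linear size. Its neighbors also repair it, by supplying a second $P$ on each edge, so $f$ has positive coefficients. Those neighbors need their own neighbors, however, and on an expander this dependence cannot be cut cheaply. We prove that $f$ needs monotone circuits of size $2^{\Omega(n)}$ (Theorem 1).

This settles the factor problem for monotone circuits. Kaltofen (1989) proved that, in characteristic zero, every factor of a polynomial of degree $d$ and circuit size $s$ has circuit size $\mathrm{poly}(s,d)$. The monotone problem asks the same for monotone circuits and for factors with nonnegative coefficients. The answer is negative already for square roots, and the gap is as large as possible. It remains negative for irreducible roots (Corollary 2) and for multilinear roots (Theorem 8).

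Every monomial allowed by the individual degrees occurs in $f$, so its support gives no lower bound. We treat the normalized coefficients as a probability law and follow the approach of Le (2026) to noisy-loop laws. There, a decomposable circuit is a mixture of balanced product laws, and many small witnesses force each such product to have exponentially small Hellinger affinity with the target. A general monotone circuit may multiply polynomials in the same variables, which replaces products by convolutions. We extend the criterion to convolutions and obtain the witnesses from unique factorization.

*Related work.* Closure under factors also holds for branching programs (Sinhababu and Thierauf, 2021), formulas and constant-depth circuits (Bhattacharjee et al., 2025); see the survey of Bhargav et al. (2025). Fomin et al. (2016) show that division can shrink monotone circuits exponentially, and the bound of Chattopadhyay et al. (2022) makes this gap strongly exponential. Clearing their nested divisions gives a hard polynomial an easy multiple, but with no polynomial bound on its degree. Hrubeš and Yehudayoff (2021) study monotone multiples through Newton polytopes.

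Cavalar et al. (2026a) separate signed depth-three formulas from monotone circuits by $2^{\Omega(n)}$. Cavalar et al. (2026b) define the *radical* of a class as the set of polynomials with some power in the class. They exhibit monotone polynomials in VP outside the radical of monotone circuits. To our knowledge, it was open whether a power, or any multiple of polynomial degree, can be superpolynomially easier than the polynomial itself.

From Le (2026) we take the affinity criterion, the coloring of witnesses into independent classes, and the latent loop that certifies positivity. Balanced decompositions go back to Valiant (1980) and Jerrum and Snir (1982). Yehudayoff (2019) gave a lower bound that depends on coefficients rather than support. The conditioning step in Lemma 5 is the wringing technique of Dueck (1981) and Ahlswede (1982). Signed polynomials with positive powers are classical (Linnik and Ostrovskii, 1977; Handelman, 1992; Michelen and Sahasrabudhe, 2020). Our multilinear bound uses the information method of Bar-Yossef et al. (2004) and Braun and Pokutta (2013), with a second-difference test similar to that of Göös et al. (2018). As in Cavalar et al. (2026a), an expander handles all cuts at once.

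## 2 Signed-Loop Polynomials and Their Powers

*Notation.* A polynomial is *monotone* if its coefficients are nonnegative. It is *full* if every monomial allowed by its individual degrees has a positive coefficient. A monotone circuit has variables and nonnegative constants as leaves, and binary sums and products as gates. Size counts nodes, and $C_+(q)$ is the least size of a monotone circuit for $q$. Bounded-depth formulas may have unbounded fan-in. A $\Pi\Sigma\Pi$ formula is a product of sums of monomials, and a $\Sigma\Pi\Sigma$ formula is a sum of products of affine forms. Monotone VP consists of the families of polynomial degree and polynomial monotone size.

The *law* of a nonzero monotone $q$ in variables $(x_e)_{e\in E}$ gives $z\in\mathbb N^E$ probability proportional to the coefficient of $x^z$. Multiplying polynomials convolves their laws, and setting variables to one takes marginals. We write $|z|=\sum_ez_e$, and $p_W$ for the marginal of $p$ on $W\subseteq E$. The affinity of two laws is $\operatorname{Aff}(p,q)=\sum_z\sqrt{p(z)q(z)}$. It satisfies $\operatorname{TV}\ge1-\operatorname{Aff}$ and $\operatorname{KL}\ge-2\log\operatorname{Aff}$ in both directions. We apply these quantities to polynomials and random vectors through their laws. Mutual information is $\mathsf I$, entropy is $\mathsf H$, and logarithms have base $e$.

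*The model.* Let $G=(V_0\sqcup V_1,E)$ be a simple cubic bipartite graph with $n$ edges and vertex set $V$. Assume that at least $h|S|$ edges leave every $S\subseteq V$ with $|S|\le|V|/2$, for a fixed $h\in(0,1]$. Bipartite double covers of the cubic Ramanujan graphs of Morgenstern (1994) give an explicit infinite family.

Fix integers $K\ge2$ and $B\ge1$, and put

$$P_0(x)=B(1+x)-(x^2+\dots+x^K)+B(x^{K+1}+\dots+x^{2K}),\qquad P_1(x)=x^{2K}P_0(1/x).$$

For $i=0,1$, define a vertex factor and its two specializations:

$$\Phi_i(x,y,z)=1+P_i(x)P_i(y)P_i(z),\qquad \psi_i(x,y)=\Phi_i(x,y,1),\qquad \rho_i(x)=\Phi_i(x,1,1).$$

The *signed-loop polynomial* is

$$f=\prod_{i=0,1}\ \prod_{v\in V_i}\Phi_i\bigl((x_e)_{e\ni v}\bigr).\tag{2}$$

It has integer coefficients and degree $4K$ in each variable. The case $K=2$, $B=3$ is (1).

### 2.1 A Threshold for Powers

**Theorem 1 (Easy powers and hard roots).** *Fix $K\ge2$ and a sufficiently large integer $B$; for $K=2$ one may take $B=3$. There is $c>0$, depending only on $K,B,h$, such that the following hold for all sufficiently large $n$.*

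1. *Positivity. The polynomial $f$ is full.*
2. *High powers. For every $k\ge K$, the power $f^k$ has a monotone $\Pi\Sigma\Pi$ formula of size $O(kn)$.*
3. *Low powers. For $1\le k<K$, every nonzero $q$ with a monotone circuit of size $M$ satisfies*
$$\operatorname{Aff}(f^k,q)\le\sqrt M\,e^{-cn}.\tag{3}$$
*In particular, $C_+(f^k)=2^{\Theta(n)}$.*

The approximating circuit may have any depth, degree and support. By (3), its total-variation error is at least $1-\sqrt Me^{-cn}$, and both KL divergences are at least $2cn-\log M$.

Depth three is the least depth at which such a gap can occur. If $f$ is monotone and $f^k$ has $s$ monomials, then $f$ has at most $s$ monomials. If $f^k$ is a product of nonnegative affine forms, then so is $f$.

**Corollary 2 (Failure of closure).** *Let $f$ be as in (1), and put $U=\prod_e(1+x_e)^2$. Then $f^2$, $f^3$ and $fU$ have monotone $\Pi\Sigma\Pi$ formulas of size $O(n)$, whereas*

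$$f=\sqrt{f^2}=f^3/f^2=\gcd(f^2,fU)$$

*needs monotone size $2^{\Omega(n)}$. For a new variable $y$, the polynomial $f+yU$ is irreducible and needs monotone size $2^{\Omega(n)}$, while its square has a monotone formula of size $O(n)$.*

Thus monotone VP is not closed under square roots, exact quotients or greatest common divisors, even when the result has positive coefficients.

### 2.2 Latent Loops and Positivity

The proofs use four properties of the local polynomials, verified in Appendix A.

**Lemma 3 (Local polynomials).** *For $K$ and $B$ as in Theorem 1 and $i=0,1$:*

- *(a) $(P_0+\sigma)(P_1+\sigma')$ is full for all $\sigma,\sigma'\in\{\pm1\}$;*
- *(b) $\Phi_i^k$ is monotone for every $k\ge K$;*
- *(c) $\rho_i^j$ has coefficients of both signs for $1\le j<K$;*
- *(d) $\psi_i$ is irreducible over $\mathbb C$.*

Independently at each vertex $v$, draw three signs $(\sigma_{v,e})_{e\ni v}$ uniformly subject to having product one. These are the bonds of a triangle of fair spins. Products of one or two of the signs have mean zero, so $\Phi_i=\mathbb E\prod_{e\ni v}(P_i(x_e)+\sigma_{v,e})$. Regrouping by edges gives

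$$f=\mathbb E\prod_{e=uv,\ u\in V_0}\bigl(P_0(x_e)+\sigma_{u,e}\bigr)\bigl(P_1(x_e)+\sigma_{v,e}\bigr).\tag{4}$$

By (a), every term of this average is full. The average has exponentially many terms, and the next section shows that no monotone computation avoids exponential size.

## 3 The Cost of a Root

We first reduce circuits to convolutions. We then show that a convolution with substantial affinity must approximately factor most small marginals of the target. For $k<K$, the marginals of $f^k$ on short paths rule this out.

### 3.1 A Balanced Convolution-Affinity Criterion

For real $m\ge1$, an *$m$-balanced convolution* is the law of $X+Y$, where $X,Y$ are independent, finitely supported random vectors in $\mathbb N^E$ and $m<|X|\le2m$ always. The two vectors may use the same coordinates.

**Proposition 4 (Balanced affinity).** *Let $Z$ have law $p$. Suppose that $\Pr(|Z|\le m)\le e^{-2\Lambda}$ and that every $m$-balanced convolution has affinity at most $e^{-\Lambda}$ with $p$. Then every nonzero $q$ with a monotone circuit of size $M$ satisfies*

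$$\operatorname{Aff}(p,q)\le\sqrt{2mM+1}\;e^{-\Lambda}.$$

For a product across a cut, one can bound the affinity by exposing witnesses in turn, since the conditional law stays a product (Le, 2026). That argument does not apply to convolutions, because observing part of $X+Y$ makes $X$ and $Y$ dependent. We instead allow dependence and charge for it. For jointly distributed $X,Y$ and $W\subseteq E$, define the *defect*

$$\delta_W(X,Y)=\mathsf I(X_W;Y_W)+\operatorname{KL}(X_W+Y_W\,\Vert\,p_W).$$

It vanishes exactly when $X_W$ and $Y_W$ are independent and their sum has law $p_W$.

**Lemma 5 (From affinity to local factorizations).** *Let $Z$ have law $p$ on $\{0,\dots,D\}^E$. Let $\mathcal W$ be a family of three-element subsets of $E$, divided into $\chi$ classes so that the vectors $Z_W$ in each class are mutually independent. Suppose that $X,Y$ are independent, finitely supported vectors in $\mathbb N^E$ with $\operatorname{Aff}(p,X+Y)\ge e^{-\Lambda}$. For every $\eta>0$ there are jointly distributed $X',Y'\in\{0,\dots,D\}^E$ such that $X'$ lies in the support of $X$ and*

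$$\sum_{W\in\mathcal W}\delta_W(X',Y')\le\eta|\mathcal W|+2\chi\Lambda\Bigl(1+\frac{6\log(D+1)}{\eta}\Bigr).$$

The proof tilts the pair toward the target, which creates at most $2\Lambda$ nats of mutual information. It then conditions on both summands at a few witnesses to remove most of the local dependence (Appendix B.2).

### 3.2 Short Paths Against Every Balanced Convolution

Fix $1\le k<K$, let $p$ be the law of $f^k$, and put $D=4Kk$. A *witness* is a path of three edges in $G$. Its four vertices are distinct, since $G$ is simple and bipartite. Each edge is the middle edge of four witnesses, so there are $4n$ in total.

Under $p$, vertex-disjoint witnesses are mutually independent, because each factor of (2) involves at most one of them. A vertex lies on 24 witnesses. Greedy coloring therefore gives at most $\chi=96$ classes as required in Lemma 5.

Orient a witness to start in $V_1$, and call its variables $x,y,z$. Its marginal is the law of

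$$\Psi(x,y,z)=\bigl(\rho_1(x)\,\psi_0(x,y)\,\psi_1(y,z)\,\rho_0(z)\bigr)^k,\tag{5}$$

which does not depend on the witness or on $n$.

**Lemma 6 (Rigid paths).** *If a monotone divisor of $\Psi$ depends on $y$, then it depends on both $x$ and $z$.*

So a summand that uses an edge must also use the adjacent edges. A balanced summand uses a positive but small fraction of the edges. By expansion, it breaks this rule linearly often.

**Proposition 7 (Witness barrier).** *There are $\gamma,\delta_0>0$, depending only on $K,B,h$, with the following property. All jointly distributed $X,Y\in\{0,\dots,D\}^E$ with $\gamma n<|X|\le2\gamma n$ satisfy*

$$\sum_W\delta_W(X,Y)\ge\delta_0n.$$

*Moreover, $\Pr(|Z|\le\gamma n)\le e^{-\delta_0n}$ when $Z$ has law $p$.*

Appendix B proves these statements, and Appendix A.2 combines them into (3).

## 4 Multilinear Roots and the Radical

### 4.1 A Multilinear Polynomial with an Easy Square

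The factors of a multilinear polynomial use disjoint variables, so they cannot repair one another as in (1). We place the same pattern of signs in a weight function instead.

Let $H$ be a regular graph of constant degree on $[n]$ whose nontrivial normalized eigenvalues have absolute value at most $1/12$. Fix an integer $r\ge2$ so large that

$$B=1080r^2\quad\text{and}\quad\theta=2(3/4)^{r-1}\quad\text{satisfy}\quad16B\theta\le\tfrac12.\tag{6}$$

A *check* is a walk in $H$ with $r-1$ steps. We write $v\in c$ if the check $c$ visits $v$. Each vertex $v$ has a *pointer* $z_v\in\{\bot\}\cup\{c:v\in c\}$, with one variable $x_{v,a}$ for each possible value $a$. There are $N=\Theta(n)$ variables.

A check is *active* if all of its vertices point to it. Let $t(z)$ count the active checks, and define

$$g=\sum_zw(t(z))\prod_vx_{v,z_v},\qquad w(t)=B+Bt-\binom t2+B\binom t3+B\binom t4.$$

Since $\binom t2\le t+\binom t3$, all weights are positive integers.

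**Theorem 8 (Multilinear roots).** *The square $g^2$ has a monotone $\Sigma\Pi\Sigma$ formula of size $O(N^9)$, and $C_+(g)=2^{\Theta(N)}$.*

For the upper bound, each negative term of $g^2$ is absorbed by a positive one. The lower bound rests on the identity $w(2)-2w(1)+w(0)=-1$. On average over pairs of checks, a short sum of balanced products cannot have such a negative second difference (Appendix C).

### 4.2 Polynomials with No Easy Power

An elementary observation shows that the savings from powering are fragile.

**Proposition 9 (Adding one).** *For every monotone $q$, new variable $y$ and integer $k\ge1$,*

$$C_+(q)\le4\,C_+\bigl((1+yq)^k\bigr)+2.$$

*Proof.* At each node, compute the coefficients of $y^0$ and $y^1$. This takes at most four nodes and no subtraction. At the output, the coefficient of $y^1$ is $kq$. Multiply it by $1/k$. ∎

The multilinear polynomial $1+yg$ has a signed $\Sigma\Pi\Sigma$ formula of polynomial size, by (7) below. By Proposition 9, all of its powers need monotone size $2^{\Omega(N)}$. This answers Question 3 of Cavalar et al. (2026b), who proved a bound of $\exp(N^{\Omega(1)})$ and asked for an improvement and for a proof avoiding Boolean circuits. The hard polynomial of Cavalar et al. (2026a) would also serve in place of $g$.

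Since $1$ and $yg$ both have easy squares, the radical of monotone VP is not closed under addition.

## 5 Discussion

The radical of monotone VP is separated by $2^{\Omega(n)}$ from monotone VP (Theorems 1 and 8) and from signed depth-three formulas (Proposition 9). A monotone lower bound for a polynomial therefore gives no general bound for its powers. In probabilistic terms, the sum of two independent samples can have an exact circuit of linear size while one sample has no useful approximation of subexponential size.

The constant in (3) comes from a compactness argument, and we have not estimated it. Theorem 8 concerns exact computation only. We do not know whether a multilinear polynomial with an easy square can satisfy (3).

The exponents $k$ for which $f^k$ lies in monotone VP form an additive semigroup. Theorem 1 realizes each semigroup $\{K,K+1,\dots\}$. Which other semigroups occur is left open.

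## Appendix A. Local Polynomials and the Proof of Theorem 1

### A.1 Proof of Lemma 3

Put $A_0=\{0,1\}\cup[K+1,2K]$ and $A_1=2K-A_0=[0,K-1]\cup\{2K-1,2K\}$, where intervals consist of integers. Then $P_i=Ba_i-b_i$, where $a_i=\sum_{j\in A_i}x^j$ and $b_i$ is the sum of the other powers up to $x^{2K}$. Error terms below are coefficientwise, as $B\to\infty$ with $K$ fixed.

(a) The sumset $A_0+A_1$ contains $[0,K]$, $[K+1,3K-1]$ and $[3K,4K]$. So $a_0a_1$ is full, and $(P_0+\sigma)(P_1+\sigma')=B^2a_0a_1+O(B)$ is full for large $B$.

(b) The $k$-fold sumset $kA_0$ contains $[0,k]$. By induction it also contains $[K+1,2Kk]$, because adding $A_0$ to this interval gives $[K+1,2Kk+1]\cup[2K+2,2K(k+1)]$. Hence $a_0^k$ is full for $k\ge K$, and so is $a_1^k$ by reflection. For $K\le k<2K$,

$$\Phi_i^k=B^{3k}\bigl(a_i(x)a_i(y)a_i(z)\bigr)^k+O(B^{3k-1})$$

is therefore full for large $B$. Every larger $k$ is a sum of such exponents.

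(c) Up to a positive constant, $\rho_i=P_i+P_i(1)^{-2}$. For $i=1$, reverse the coefficients. In both cases we obtain a polynomial congruent modulo $x^{K+1}$ to $\ell-b_0$, where $\ell=B+\epsilon+Bx$ and $0\le\epsilon\le1$.

Consider the coefficient of $x^K$ in $(\ell-b_0)^j$ for $1\le j<K$. The term $\ell^j$ contributes nothing. The term $-j\ell^{j-1}b_0$ contributes at most $-jB^{j-1}$, and the remaining terms contribute $O(B^{j-2})$. So this coefficient is negative for large $B$, while the constant coefficient is positive.

(d) We first find a simple root of $P_0$. The rational function $a_0/b_0$ is nonconstant. For all but finitely many $B$, it takes the value $1/B$ at a finite noncritical point where $b_0\ne0$. That point is a simple root of $P_0$. It is nonzero, and its reciprocal is a simple root of $P_1$.

Let $\xi$ be a simple root of $P_i$. View $\psi_i=1+P_i(1)P_i(x)P_i(y)$ as a polynomial in $y$ over $\mathbb C[x]$. The coefficients of positive powers of $y$ are constant multiples of $P_i(x)$, and the leading one is nonzero. The constant coefficient is coprime to $P_i(x)$. Thus $\psi_i$ is primitive, and Eisenstein's criterion at $x-\xi$ applies to its reversal in $y$. So $\psi_i$ is irreducible.

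*The case $K=2$, $B=3$.* Here $P_0=P_1=P$, and the coefficient lists are

$$P^2:\ (9,18,3,12,37,12,3,18,9),\qquad P^3:\ (27,81,54,54,225,198,53,198,225,54,54,81,27).$$

Each coefficient of $P$ is at most one third of the corresponding coefficient of $P^2$ in absolute value. This gives (a), the constant term being at least 4. With $\Pi=P(x)P(y)P(z)$, it also shows that $\Pi^2+2\Pi+1$ and $\Pi^3+3(\Pi^2+\Pi)+1$ are monotone, which gives (b). Part (c) holds because $\rho_i=1+121P$.

Since $P(-1)<0<P(0)$, there is a root $\xi\in(-1,0)$, and $1/\xi$ has the same multiplicity. If $\xi$ were a multiple root, then $P=3(x-\xi)^2(x-1/\xi)^2$, contradicting $P(-1)<0$. So $\xi$ is simple, and (d) follows as above. ∎

### A.2 Proof of Theorem 1

Item 1 follows from (4) and Lemma 3(a). For item 2, write $k$ as a sum of integers $j\in[K,2K-1]$. Each $\Phi_i^j$ is a monotone polynomial of constant size, and $f^k$ is a product of $O(kn)$ such polynomials.

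For item 3, take $\gamma,\delta_0$ from Proposition 7 and put $\eta=\delta_0/8$. Choose $0<c_1\le\delta_0/2$ with

$$192\,c_1\Bigl(1+\frac{6\log(D+1)}\eta\Bigr)<\frac{\delta_0}2.$$

Suppose that a $\gamma n$-balanced convolution had affinity at least $e^{-c_1n}$ with $f^k$. Lemma 5, with $|\mathcal W|=4n$ and $\chi=96$, would give a pair with $\gamma n<|X'|\le2\gamma n$ and total defect below $\delta_0n$. This contradicts Proposition 7.

Proposition 4 therefore applies with $m=\gamma n$ and $\Lambda=c_1n$. For large $n$,

$$\operatorname{Aff}(f^k,q)\le\sqrt{2\gamma nM+1}\,e^{-c_1n}\le\sqrt M\,e^{-c_1n/2}.$$

Let $c$ be the least value of $c_1/2$ over $k<K$. Taking $q=f^k$ gives $M\ge e^{2cn}$. Listing the $(D+1)^n$ monomials gives a circuit of size $2^{O(n)}$. ∎

### A.3 Proof of Corollary 2

We have $(1+x)P(x)=3+6x+2x^2+2x^3+6x^4+3x^5$. Hence $(1+x)(1+y)(1+z)\Phi_i(x,y,z)$ is monotone, and $fU$ is the product of these polynomials over all vertices.

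Since $\Phi_i(-1,y,z)=1-P(y)P(z)\ne0$, the polynomials $f$ and $U$ are coprime. So $\gcd(f^2,fU)=f$, and $f+yU$ is irreducible. Setting $y=0$ recovers $f$. Finally, each term of $(f+yU)^2=f^2+2y\,fU+y^2U^2$ has a monotone formula of size $O(n)$. ∎

## Appendix B. Convolution Proofs

### B.1 Balanced Products and Proposition 4

**Lemma 10 (Balanced products).** *Let $q$ have a monotone circuit of size $M$, and let $m\ge1$. Then $q=q_0+\sum_{j=1}^Jg_jh_j$ with $J\le2mM$, where all polynomials are monotone, $\deg q_0\le m$, and each $g_j$ is homogeneous with degree in $(m,2m]$.*

*Proof.* Let $g_1,\dots,g_J$ be the homogeneous components with degree in $(m,2m]$ of the polynomials computed at the nodes. Let $\mathcal I$ be the set of sums $\sum_jg_jh_j$ with monotone $h_j$. It is closed under addition and under multiplication by monotone polynomials.

We show by induction along the circuit that, at every node, each homogeneous component of degree $d>m$ lies in $\mathcal I$. Leaves have no such components, and the case $d\le2m$ is immediate. Let $d>2m$. At a sum gate, apply the induction hypothesis to both children. At a product gate, the component is a sum of products of components of the children. In each product, one factor has degree above $m$ and so lies in $\mathcal I$.

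Take $q_0$ to be the part of $q$ of degree at most $m$. ∎

*Proof of Proposition 4.* Discard zero terms in Lemma 10. The law of $q$ is then a mixture $\sum_j\lambda_j\nu_j$ of at most $2mM+1$ laws. Each $\nu_j$ is an $m$-balanced convolution or is supported on $\{|z|\le m\}$. In the second case, Cauchy–Schwarz gives $\operatorname{Aff}(p,\nu_j)\le\Pr(|Z|\le m)^{1/2}\le e^{-\Lambda}$. Therefore

$$\operatorname{Aff}(p,q)\le\sum_j\sqrt{\lambda_j}\operatorname{Aff}(p,\nu_j)\le e^{-\Lambda}\sum_j\sqrt{\lambda_j}\le\sqrt{2mM+1}\,e^{-\Lambda}.\qquad∎$$

### B.2 Proof of Lemma 5

*Tilting.* Let $\nu$ be the law of $X+Y$, and put $\pi=\sqrt{p\nu}/\operatorname{Aff}(p,\nu)$. This is a probability law, and direct substitution gives

$$\operatorname{KL}(\pi\Vert p)+\operatorname{KL}(\pi\Vert\nu)=-2\log\operatorname{Aff}(p,\nu)\le2\Lambda.$$

Draw $\tilde Z$ from $\pi$, and then draw $(\tilde X,\tilde Y)$ from the law of $(X,Y)$ conditioned on $X+Y=\tilde Z$. Both vectors lie in $\{0,\dots,D\}^E$, and $\tilde X$ lies in the support of $X$.

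The divergence of $(\tilde X,\tilde Y)$ from the product law of $(X,Y)$ equals $\operatorname{KL}(\pi\Vert\nu)$. Mutual information is the least divergence from a product law. Hence

$$\mathsf I(\tilde X;\tilde Y)\le2\Lambda,\qquad\operatorname{KL}(\tilde Z\Vert p)\le2\Lambda.$$

*Wringing.* For any random variable $T$ and any $W$, two uses of the chain rule give

$$\mathsf I(\tilde X;\tilde Y\mid T)\ge\mathsf I(\tilde X_W;\tilde Y_W\mid T)+\mathsf I(\tilde X;\tilde Y\mid T,\tilde X_W,\tilde Y_W).$$

Start with $T$ empty. While some $W\in\mathcal W$ has $\mathsf I(\tilde X_W;\tilde Y_W\mid T)>\eta$, append $(\tilde X_W,\tilde Y_W)$ to $T$. Each step lowers $\mathsf I(\tilde X;\tilde Y\mid T)$ by more than $\eta$, so there are at most $2\Lambda/\eta$ steps. Each step appends six coordinates. At the end,

$$\sum_W\mathsf I(\tilde X_W;\tilde Y_W\mid T)\le\eta|\mathcal W|,\qquad\mathsf H(T)\le\frac{12\Lambda\log(D+1)}\eta.$$

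*Marginals.* Let $\pi^T$ be the conditional law of $\tilde Z$ given $T$. Then

$$\mathbb E\operatorname{KL}(\pi^T\Vert p)=\operatorname{KL}(\pi\Vert p)+\mathsf I(\tilde Z;T)\le2\Lambda+\mathsf H(T).$$

Within one class, the witnesses have a product law under $p$. Data processing and superadditivity of KL against a product law bound the sum of $\operatorname{KL}(\pi^T_W\Vert p_W)$ over that class by $\operatorname{KL}(\pi^T\Vert p)$.

The total defect of $(\tilde X,\tilde Y)$ given $T$ thus has expectation at most $\eta|\mathcal W|+\chi(2\Lambda+\mathsf H(T))$. Fix a value of $T$ at which it is no larger, and let $(X',Y')$ have the corresponding conditional law. ∎

### B.3 Proof of Lemma 6

By Lemma 3(d) and unique factorization, every divisor of $\Psi$ has the form

$$q=\alpha(x)\,\psi_0(x,y)^a\,\psi_1(y,z)^b\,\beta(z),\qquad0\le a,b\le k.$$

Suppose that $q$ is monotone and depends on $y$. Then $(a,b)\ne(0,0)$, and $q(1,y,1)$ is a nonzero monotone polynomial. If $a=0$, then $q(1,y,1)$ is a constant multiple of $\rho_1(y)^b$ with $1\le b<K$. This contradicts Lemma 3(c). The case $b=0$ is excluded in the same way. So $a,b\ge1$, and $q$ depends on $x$ and $z$. ∎

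### B.4 Proof of Proposition 7

*A stable form of Lemma 6.* Up to scalars, $\Psi$ has finitely many divisors. Choose $\mu\in(0,1]$ so that every nonzero coordinate mean of the law of a monotone divisor is at least $\mu$. Put $\gamma=\mu/48$. We claim that there is $\varepsilon>0$ such that, for every witness $W=(e',e,e'')$ and every pair $X,Y\in\{0,\dots,D\}^W$,

$$\delta_W(X,Y)\le\varepsilon\ \text{ and }\ \mathbb EX_e\ge\gamma/2\quad\Longrightarrow\quad\mathbb EX_{e'},\ \mathbb EX_{e''}\ge\mu/2.$$

Otherwise there is a sequence of counterexamples with defect tending to zero. By (5), they are laws on one fixed finite set, with one fixed target marginal. Pass to a convergent subsequence. By Pinsker's inequality, in the limit $X$ and $Y$ are independent and their sum has law $p_W$. The generating polynomial of $X$ is then a monotone divisor of $\Psi$ that depends on $y$. By Lemma 6, both outer means are at least $\mu$, a contradiction.

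*Counting violations.* Let $X,Y$ be as in the proposition, and put

$$E_1=\{e:\mathbb EX_e\ge\gamma/2\},\qquad E_2=\{e:\mathbb EX_e\ge\mu/2\}\subseteq E_1.$$

Since $\gamma n\le\mathbb E|X|\le2\gamma n$ and $X_e\le D$,

$$|E_1|\ge\frac{\gamma n}{2D},\qquad|E_2|\le\frac{4\gamma n}\mu=\frac n{12}.$$

Call an edge *bad* if it is the middle edge of a witness with defect above $\varepsilon$, and let $b$ count the bad edges. If $e\in E_1$ is not bad, then all four adjacent edges lie in $E_2$.

Let $S$ be the set of vertices whose three edges all lie in $E_1$. An edge of $E_1$ that is not bad has both endpoints in $S$. Hence every edge leaving $S$ is bad, and $\tfrac32|S|\ge|E_1|-b$. Also, each vertex of $S$ meets a bad edge or an edge of $E_2$, so $|S|\le2b+2|E_2|$.

Suppose that $b\le\gamma n/(4D)$, and so in particular $b\le n/12$. Then

$$\frac{\gamma n}{6D}\le|S|\le\frac n3=\frac{|V|}2,$$

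and expansion gives $b\ge h\gamma n/(6D)$. The same bound holds trivially if $b>\gamma n/(4D)$. Distinct bad edges give distinct witnesses, so the total defect is at least $\varepsilon h\gamma n/(6D)$.

*The lower tail.* Take a perfect matching of $G$; it has $n/3$ edges. Under $p$, its coordinates are independent, since each factor of (2) involves exactly one of them. Each has mean at least $\mu$, because $\Psi$ is a monotone divisor of itself. Their sum has mean at least $16\gamma n$, and Hoeffding's inequality gives

$$\Pr(|Z|\le\gamma n)\le\exp(-1350\gamma^2n/D^2).$$

Take $\delta_0=\min\{\varepsilon h\gamma/(6D),\ 1350\gamma^2/D^2\}$. There are finitely many $k<K$, so the constants can be chosen to work for all of them. ∎

## Appendix C. Proof of Theorem 8

### C.1 A Formula for the Square

A *packing* is a set of pairwise vertex-disjoint checks. The active checks always form a packing. Put

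$$\ell_v=\sum_ax_{v,a},\qquad U=\prod_v\ell_v,\qquad y_S=\prod_{c\in S}\prod_{v\in c}\frac{x_{v,c}}{\ell_v},$$

where the inner product is over the distinct vertices of $c$. For a packing $S$, the polynomial $Uy_S$ is a product of $n$ nonnegative linear forms. It is the sum of the monomials of those $z$ for which all checks of $S$ are active. With $(a_0,\dots,a_4)=(B,B,-1,B,B)$, and with all sums below taken over packings,

$$g=U\sum_{|S|\le4}a_{|S|}\,y_S.\tag{7}$$

Thus $g^2/U^2=\Sigma_+-2B\,\Sigma_-$. Here $\Sigma_+$ collects the terms $a_{|S|}a_{|T|}y_Sy_T$ with positive coefficient, and

$$\Sigma_-=\sum_{|S|=2,\ |T|\in\{0,1,3,4\}}y_Sy_T.$$

For a pair $(S,T)$ in $\Sigma_-$, let $S'$ consist of the checks of $S$ that meet a check of $T$, and put $Q=T\cup(S\setminus S')$. Then $Q$ is a packing of size at most six, and $y_Sy_T=y_Qy_{S'}$. A given pair $(Q,S')$ arises at most $\binom62=15$ times.

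For each packing $Q$ with $|Q|\le6$, let $F_Q$ be the sum of $y_{S'}$ over all packings $S'$ of at most two checks, each of which meets a check of $Q$. Put $L=36r^2$, so that $B=30L$. Then

$$\frac{g^2}{U^2}=\Bigl(\Sigma_+-B^2\sum_Qy_Q\Bigr)+30B\sum_Qy_Q(L-F_Q)+2B\Bigl(15\sum_Qy_QF_Q-\Sigma_-\Bigr).\tag{8}$$

Every integer from 0 to 6 is a sum of two elements of $\{0,1,3,4\}$. So each $Q$ splits into two packings that contribute $B^2y_Q$ to $\Sigma_+$. The first bracket is therefore a nonnegative combination of terms $y_Sy_T$. By the count above, the last bracket is a nonnegative combination of terms $y_Qy_{S'}$.

For the middle sum, the coefficient of the monomial of $z$ in $UF_Q$ counts sets of at most two active checks that meet $Q$. Active checks are disjoint and $Q$ covers at most $6r$ vertices. So this count is at most $1+6r+\binom{6r}2\le L$. It depends on only $O(1)$ pointers. Expanding over their values writes $U(L-F_Q)$ as a nonnegative combination of $O(1)$ products of nonnegative linear forms.

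Multiplying (8) by $U^2$ gives $O(n^8)$ terms with nonnegative weights. Each is a product of $2n$ nonnegative linear forms of constant size. ∎

### C.2 The Lower Bound

Suppose that $g$ has a monotone circuit of size $M$. Apply Lemma 10 with $m=n/3$. Each monomial of $g$ has exactly one variable per vertex. So in each nonzero product, the two factors use complementary sets of vertices. We obtain

$$w(t(z))=\sum_{i=1}^JR_i(z),\qquad J\le nM,\tag{9}$$

where each $R_i\ge0$ is a product across a cut of $[n]$ whose sides have at most $2n/3$ vertices. We show that $\log J=\Omega(n)$. A check is *split* by a cut if it has vertices on both sides.

*A packing that every cut mostly splits.* Suppose that the nontrivial normalized eigenvalues of a regular graph are at most $\lambda$ in absolute value. Then a uniformly random walk of $r-1$ steps stays in a set of density $\beta$ with probability at most $(\beta+\lambda)^{r-1}$ (Hoory et al., 2006, Theorem 3.6). Hence each of our cuts leaves at most a fraction $\theta$ of the checks unsplit.

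Put $s=2\lfloor n/(4r^2)\rfloor$. Choose $s$ checks in turn, each uniformly among those disjoint from the earlier ones. A vertex lies in at most a fraction $r/n$ of the checks, so at least half of the checks are available at each step. For a fixed cut, each choice is therefore unsplit with conditional probability at most $2\theta$.

By comparison with a binomial variable and Hoeffding's inequality, more than $3\theta s$ choices are unsplit with probability at most $e^{-2\theta^2s}$. If $J\ge e^{2\theta^2s}$, we are done. Otherwise, fix a packing of $s$ checks in which every cut leaves at most $3\theta s$ unsplit.

Call these checks *blocks*. Set all pointers outside them to $\bot$. Encode a pointer inside a block by 1 if it points to that block and by 0 if it is $\bot$, and allow no other values. Then $t$ is the number of blocks equal to the all-one string $\mathbf1$.

*An inequality for two blocks.* Let $R(\xi,\zeta)\ge0$ be a function of two blocks $j,l$ that is a product across a cut. Write $R_{00},R_{10},R_{01},R_{11}$ for its values on constant strings, and put

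$$d_0=\max_{\xi,\zeta\ne\mathbf1}|R(\xi,\zeta)-R_{00}|,\quad d_1=\max_{\zeta\ne\mathbf1}|R(\mathbf1,\zeta)-R_{10}|,\quad d_2=\max_{\xi\ne\mathbf1}|R(\xi,\mathbf1)-R_{01}|.$$

We claim that

$$R_{10}+R_{01}-R_{00}-R_{11}\le d_0+2d_1+2d_2+R_{10}[l\text{ unsplit}]+R_{01}[j\text{ unsplit}],\tag{10}$$

where brackets denote indicators.

Let $\xi',\xi''$ be the indicator strings of the first and second sides of the cut within block $j$. Define $\zeta',\zeta''$ in the same way for block $l$. If $l$ is split, then

$$R_{11}R_{10}=R(\mathbf1,\zeta')R(\mathbf1,\zeta'')\ge\max\{R_{10}-d_1,0\}^2,$$

which gives $R_{11}\ge R_{10}-2d_1$. Likewise, $R_{11}\ge R_{01}-2d_2$ if $j$ is split. If both are split, then also

$$R_{10}R_{01}=R(\xi',\zeta'')R(\xi'',\zeta')\le(R_{00}+d_0)^2.$$

In that case the larger of $R_{10},R_{01}$ is at most $R_{11}+2d_1+2d_2$, and the smaller is at most $R_{00}+d_0$. This gives (10). If exactly one block is split, the corresponding bound on $R_{11}$ gives (10). If neither is split, (10) is trivial.

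*Averaging over the other blocks.* In each block, choose a uniform *pivot* vertex independently, and let $\omega$ list the pivots. Given $\omega$, an *idle* block has bit 0 at its pivot and independent fair bits elsewhere.

Choose a uniform ordered pair of distinct blocks $(j,l)$, independently of $\omega$. Let $R_i^{jl}(\xi,\zeta)$ be the mean of $R_i$ when these blocks equal $\xi,\zeta$ and all others are idle. This function depends on $\omega$ only through the other blocks. It is still a product across the $i$th cut, because the averaged bits are independent given $\omega$. Write $d_{i,0},d_{i,1},d_{i,2}$ for its three deviations.

Apply (10) to each $R_i^{jl}$ and sum over $i$. By (9), the left side sums to $2w(1)-w(0)-w(2)=1$. We now bound the expectation of the right side.

*Bounding the deviations.* Given all bits, draw an index $I$ equal to $i$ with probability $R_i/w(t)$. First let all blocks be idle, so that $t=0$. The blocks are independent given $\omega$. For any pairing of the blocks, the conditional mutual informations between $I$ and the $s/2$ pairs therefore sum to at most $\mathsf H(I)\le\log J$. Averaging over pairings shows that a uniform pair carries at most $2\log J/s$.

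Given $\omega$, the two idle blocks $j,l$ are uniform on a subcube. Let $e_i$ be the mean absolute deviation of $R_i^{jl}$ from its mean on this subcube. The conditional probability of $I=i$, given $\omega$ and these two blocks, is $R_i^{jl}/B$. Pinsker's and Jensen's inequalities give

$$\mathbb E\sum_ie_i\le B\tau,\qquad\tau=2\sqrt{(\log J)/s}.$$

The subcube has at most $4^r$ points and contains the zero string. So each value on it differs from the value at zero by at most $4^re_i$. Every pair $\xi,\zeta\ne\mathbf1$ lies in the subcube for at least one of the at most $r^2$ choices of the two pivots. Hence

$$\mathbb E\sum_id_{i,0}\le4^rr^2B\tau.$$

Next, set block $j$ to $\mathbf1$ and let the others be idle, so that $w(t)=2B$. A uniform block $l\ne j$ carries information at most $\log J/(s-1)\le2\log J/s$. The same argument and symmetry give

$$\mathbb E\sum_id_{i,1}=\mathbb E\sum_id_{i,2}\le2\cdot4^rr^2B\tau.$$

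*Bounding the unsplit terms.* Let $\bar R_i^{\,j}$ be the mean of $R_i$, given $\omega$, when block $j$ is $\mathbf1$ and all others are idle. It is an average of values $R_i^{jl}(\mathbf1,\zeta)$ with $\zeta\ne\mathbf1$. So $(R_i^{jl})_{10}\le\bar R_i^{\,j}+d_{i,1}$.

The numbers $\bar R_i^{\,j}$ do not depend on $l$, and they sum to $2B$. For $s\ge4$, given $j$ and $\omega$, the $i$th cut leaves $l$ unsplit with probability at most $3\theta s/(s-1)\le4\theta$. Therefore

$$\mathbb E\sum_i(R_i^{jl})_{10}\,[l\text{ unsplit by cut }i]\le8B\theta+\mathbb E\sum_id_{i,1}.$$

The other unsplit term satisfies the symmetric bound.

Combining these estimates with (10) and (6) gives

$$1\le16B\theta+13\cdot4^rr^2B\tau\le\tfrac12+13\cdot4^rr^2B\tau.$$

Since $r$ and $B$ are constants, $\tau=\Omega(1)$. Thus $\log J=\Omega(s)=\Omega(N)$, and $M\ge J/n=2^{\Omega(N)}$. Listing the monomials of $g$ gives the matching bound $2^{O(N)}$. ∎
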